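# Minimax uniform rates and outlier-resistant confidence bands for the LAD spline estimator in functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the least absolute deviation spline estimator of a Hölder location function from independent curves on a common equispaced grid. The errors have median zero and a regular distribution near zero, and need no moments. A finite-sample uniform bound and a Bahadur representation are proved under arbitrary within-curve dependence and a small local proportion of arbitrary outliers. For uniformly tight errors and suitable knots, the estimator is minimax in the supremum norm at every sampling frequency, with any proportion of outlier curves bounded away from 1/2. A functional central limit theorem holds for densely sampled Hölder trajectories with a logarithmic moment and negligible contamination. For dense designs with nondegenerate sign variances, we construct a simultaneous confidence band that keeps its asymptotic level under outlier curves, given a bound on their proportion.

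**Keywords** Bahadur representation · Confidence band · Functional data analysis · Least absolute deviation · Minimax rate

**Mathematics Subject Classification** 62G08 · 62G15 · 62G35

## 1 Introduction

Samples of curves are recorded in many sciences, and they often contain atypical trajectories. A basic task of functional data analysis (FDA) is to estimate the center of such a sample, together with a simultaneous confidence band (SCB).

Without outliers, this task is well understood. Let $n$ curves be observed at $N$ common points, and let the mean have smoothness $r$. Cai and Yuan (2011) find the minimax squared $L^2$ rate $n^{-1}+N^{-2r}$, and Cao et al. (2012) construct a spline SCB. Berger et al. (2023) obtain the minimax rate and a central limit theorem in the supremum norm. These works use linear smoothers and moment conditions.

Lima et al. (2018) propose the least absolute deviation (LAD) spline estimator $\tilde m$. For splines of order $p$ and $N\asymp n$, their Theorem 1 gives
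$$\frac1N\sum_{j=1}^N\{\tilde m(j/N)-m(j/N)\}^2=O_P\big(n^{-2p/(2p+1)}\big).\tag{1}$$
They also suggest a robust SCB (RSCB), leaving open its justification and the asymptotic covariance of $\tilde m$. Lima et al. (2019) and Long et al. (in press) study consistency and asymptotic normality of related M-estimators. Kalogridis and Van Aelst (2023) reach the optimal $L^2$ rate with M-type smoothing splines, and Kalogridis et al. (2026) extend this to multidimensional domains. Shao and Yao (2023) give rates for a robust local smoother, and Mostafaiy and Dawood (2026) develop a robust quadratic test.

For uniform inference, the closest work is Liu et al. (2020), who interpolate pointwise quantile estimates and derive a Bahadur representation on the grid. Their SCB requires $N\gg n^{1/2}$ and continuous error paths, which excludes independent measurement errors, and it does not account for contamination. Cattaneo et al. (2024) give a uniform theory for spline M-estimators with independent scalar responses.

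Our objective is a uniform theory for $\tilde m$ that holds when outliers are present. Let $\rho$ be their proportion, and suppose that the errors have median zero and a regular distribution near zero. We make four contributions.

First, we replace (1) by a finite-sample bound and a Bahadur representation in the supremum norm, with no condition on moments or within-curve dependence.

Second, for uniformly tight errors and $\rho$ bounded away from $1/2$, we show that $\tilde m$ with suitable knots attains the minimax uniform rate $N^{-r}+(\log n/n)^{1/2}+\rho$. For Hölder trajectories with a logarithmic moment and independent noise, the minimax rate becomes
$$N^{-r}+\{\log(nN)/(nN)\}^{r/(2r+1)}+n^{-1/2}+\rho,$$
and $\tilde m$ attains this too.

Third, in the latter model with a dense design and $\rho=o(n^{-1/2})$, we find the limiting process of $\tilde m$. For Gaussian data, it shows that the band of Lima et al. (2018) undercovers even when supplied with the true covariance of the curves.

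Fourth, for dense designs, tight errors and nondegenerate sign variances, we give an RSCB that is asymptotically valid for any known bound $\rho\le\rho_0<1/2$. Its worst-case coverage is asymptotically exact when $\rho$ vanishes fast enough.

To our knowledge, neither these minimax rates under contamination nor a band with this guarantee has been established before.

Section 2 describes the model, Sect. 3 presents the estimator, the band and the theorems, and Sect. 4 is a discussion. All proofs are in the Appendix.

## 2 Model

Let $x_j=j/N$. The clean data are
$$Y_{ij}=m(x_j)+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le N,$$
where the errors have median zero. Thus $m$ is the mean function whenever the errors are symmetric and integrable.

Divide $[0,1]$ into intervals $I_J=((J-1)/K,J/K]$, $1\le J\le K$, with $0$ added to $I_1$. For $u\in\mathbb R^N$, let $A_Ju$ be the average of the $u_j$ with $x_j\in I_J$. Functions are identified with their values on the grid when convenient.

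We observe $Y^o_{ij}$ in place of $Y_{ij}$, and put $\rho_j=n^{-1}\#\{i:Y^o_{ij}\ne Y_{ij}\}$. Two types of contamination are considered.

(O1) *Local outliers.* The average of the $\rho_j$ over each $I_J$ is at most $\rho$. The positions and values of the outliers may depend on all the data.

(O2) *Outlier curves.* We have $Y^o_{ij}=Y_{ij}$ for $i\notin I_O$, where the unknown set $I_O$ is independent of the clean data and $|I_O|\le\rho n$. The values of the outlier curves may depend on all the data.

Type (O2) is a special case of (O1). It includes the peak, bump and step outliers of Lima et al. (2018).

## 3 Method

### 3.1 The uniform error of the robust estimator

Let $\mathcal H$ be the space of splines of order $p$ with simple interior knots $J/K$, $1\le J<K$. We always take $N\ge pK$. The LAD spline estimator is any
$$\tilde m\in\arg\min_{s\in\mathcal H}\sum_{i=1}^n\sum_{j=1}^N|Y^o_{ij}-s(x_j)|.$$
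Our results use the following assumptions.

(A1) *For some $r=q+r'\le p$, with $q\ge0$ an integer and $0<r'\le1$, one has $|m^{(q)}(x)-m^{(q)}(x')|\le L|x-x'|^{r'}$ on $[0,1]$.*

(A2) *The vectors $(e_{i1},\dots,e_{iN})$ are independent. The functions $F_j(t)=n^{-1}\sum_i\mathbb P(e_{ij}\le t)$ are continuous, and for some $f_j\in[1/C_0,C_0]$,*
$$|F_j(t)-1/2-f_jt|\le C_0t^2,\qquad t\in\mathbb R.$$

(A3) *For a fixed function $h$ with $h(t)\to0$ as $t\to\infty$, one has $F_j(-t)+1-F_j(t)\le h(t)$ for all $j$ and $t>0$.*

(A4) *One has $e_{ij}=Z_i(x_j)+\sigma\varepsilon_{ij}$ with $\sigma\ge0$. The $Z_i$ are i.i.d. copies of a process $Z$, and the $\varepsilon_{ij}$ are i.i.d. copies of $\varepsilon$, independent of the $Z_i$. For some $\beta>0$, $\gamma>1$ and random $\Lambda$,*
$$|Z(x)-Z(x')|\le\Lambda|x-x'|^\beta,\qquad \mathbb E\log^\gamma(1+\Lambda)\le C_0.$$
*For every $x$, the distribution function $F_x$ of $Z(x)+\sigma\varepsilon$ satisfies the conditions in (A2), with slope $f(x)$.*

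Assumption (A2) holds if the errors have median zero and densities that, near zero, are uniformly Lipschitz and bounded away from zero and infinity. Hence the conditions of Lima et al. (2018), with the median-zero condition that identifies $m$, imply (A1) and (A2). Assumption (A3) serves to handle contamination and bias that are not small. Assumption (A4) is needed only for the finer results, and it allows Cauchy scores and Cauchy noise. In limit statements under (A4), the law of $(Z,\sigma\varepsilon)$ is fixed.

The letters $c,C$ denote positive constants that depend only on $p$, on the fixed quantities in the assumptions used, and on $\rho_0$ and $\alpha$ below.

For $u\in\mathbb R^N$, let $\Pi u\in\mathcal H$ solve
$$\sum_{j=1}^N\{f_j(\Pi u)(x_j)-u_j\}v(x_j)=0\qquad\text{for all }v\in\mathcal H.$$
Put $U_j=1/2-n^{-1}\sum_i1\{e_{ij}\le0\}$.

**Theorem 1** *Assume (A1) and (A2). Let $\delta\in(0,1)$, $\ell=\log(8K/\delta)$ and $a=K^{-r}+\rho+(\ell/n)^{1/2}$. There is an event of probability at least $1-\delta$, determined by the clean errors, on which the following hold for every contaminated sample and every minimizer $\tilde m$.*

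(i) *Under (O1), if $a\le c$, then*
$$\|\tilde m-m\|_\infty\le Ca,\tag{2}$$
$$\|\tilde m-m-\Pi U\|_\infty\le C\{K^{-r}+\rho+(\ell/n)^{3/4}\}.\tag{3}$$

(ii) *If (A3) holds, $\max_j\rho_j\le\rho\le\rho_0<1/2$ and $\ell\le cn$, then (2) and (3) hold without the restriction $a\le c$.*

In the setting of (1), with $r=p$, $K\asymp n^{1/(2p+1)}$ and $\rho=0$, inequality (2) gives the rate in (1) for $\|\tilde m-m\|_\infty^2$. Moreover, the stochastic terms depend on $K$ only through $\log K$, so more knots give a faster rate.

**Corollary 1** *Assume (A1), (A2) and (O1), with $K\to\infty$, $\log^3K=O(n)$ and $\rho\to0$. Then*
$$\frac1N\sum_{j=1}^N\{\tilde m(x_j)-m(x_j)\}^2=O_P(n^{-1}+K^{-2r}+\rho^2).$$

For $\rho=0$, this is the counterpart for $\tilde m$ of the rate of Kalogridis and Van Aelst (2023).

### 3.2 The minimax rates under contamination

Let $\mathcal P_1$ be the class of models satisfying (A1)–(A3) and (O2), and let $\mathcal P_2$ be the subclass that also satisfies (A4). We take $C_0$ and $h$ large enough to admit centered normal errors with variances in $[1,2]$. Define
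$$R_1=N^{-r}+\Big(\frac{\log n}{n}\Big)^{1/2}+\rho,\qquad R_2=N^{-r}+\Big\{\frac{\log(nN)}{nN}\Big\}^{r/(2r+1)}+n^{-1/2}+\rho.$$
With $K_*=\lceil\{nN/\log(nN)\}^{1/(2r+1)}\rceil$, put
$$K_1=\min\{\lfloor N/p\rfloor,\lceil n^{1/(2r)}\rceil\},\qquad K_2=\min(K_1,K_*).$$

**Theorem 2** *Fix $k\in\{1,2\}$, $\rho_0<1/2$ and $\delta\in(0,1)$. There are $C_\delta$ and $n_\delta$ such that, for all $n\ge n_\delta$, $N\ge p$ and $\rho\le\rho_0$, the estimator with $K=K_k$ satisfies*
$$\sup_{\mathcal P_k}\mathbb P(\|\tilde m-m\|_\infty>C_\delta R_k)\le\delta.$$
*In the same range, with the infimum taken over all estimators,*
$$\inf_{\hat m}\sup_{\mathcal P_k}\mathbb P(\|\hat m-m\|_\infty\ge cR_k)\ge1/4.$$

At $\rho=0$, $R_2$ is the rate of Berger et al. (2023). Heavy tails therefore cost nothing in rate, and outlier curves cost an additive term of order $\rho$.

### 3.3 The limiting process and its covariance function

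Under (A4), let $\Psi(z)=\mathbb P(z+\sigma\varepsilon>0)-1/2$, and define
$$W_n(x)=\frac1n\sum_{i=1}^n\Psi\{Z_i(x)\},\qquad \Gamma(x,x')=\frac{\mathbb E[\Psi\{Z(x)\}\Psi\{Z(x')\}]}{f(x)f(x')}.$$

**Theorem 3** *Assume (A1), (A4) and (O1), with $\sqrt n(K^{-r}+\rho)\to0$, $K\log K=o(N)$ and $\log^3K=o(n)$. Then*
$$\|\tilde m-m-W_n/f\|_\infty=o_P(n^{-1/2}),$$
*and $\sqrt n(\tilde m-m)$ converges weakly in $\ell^\infty[0,1]$ to a continuous centered Gaussian process $\mathcal Z$ with covariance $\Gamma$.*

Peak outliers at a single grid point satisfy (O1) with $\rho=2K/N$, however many curves they affect. If $\sqrt nK=o(N)$, they leave the limit unchanged.

The band of Lima et al. (2018) is calibrated by an estimate of the covariance $G$ of $Z$. The next result shows that a better estimate of $G$ would not make it valid.

**Corollary 2** *In Theorem 3, let $Z$ be centered Gaussian with $\min_xG(x,x)>0$, and let $\varepsilon$ be standard normal. With $\varsigma^2(x)=G(x,x)+\sigma^2$,*
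$$\Gamma(x,x')=\varsigma(x)\varsigma(x')\arcsin\frac{G(x,x')}{\varsigma(x)\varsigma(x')}.$$
*Let $0<\alpha<1$, let $Q^G$ be the $(1-\alpha)$ quantile of $\sup_x|Z(x)|/G(x,x)^{1/2}$, and let $c(n)\to1$. The coverage of $\tilde m(x)\pm c(n)n^{-1/2}G(x,x)^{1/2}Q^G$ has upper limit strictly below $1-\alpha$.*

### 3.4 The RSCB for the mean function

We invert sign tests applied to the residuals of $\tilde m$ on short blocks. Enlarging the acceptance region of the sign test to absorb contamination is a known device for a scalar median; see Yohai and Zamar (2004). Here the residuals remove the local trend, and Theorem 1 controls the error of doing so.

Let $M\le N$ be a multiple of $K$. Divide $[0,1]$ into $M$ equal blocks $D_l$, with the same endpoint convention as before, and let $\bar A_l$ denote the average over $x_j\in D_l$. Fix $\alpha\in(0,1)$, a bound $\rho$ for which (O2) holds, and a small number $\eta>0$.

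Step 1. *Estimate the covariance of the signs.* Put
$$\hat S_{il}=1/2-\bar A_l1\{Y^o_{ij}\le\tilde m(x_j)\},\qquad \hat\Sigma=\frac1n\sum_{i=1}^n\hat S_i\hat S_i^{\mathrm T},\qquad \hat v_l^2=\hat\Sigma_{ll}.$$

Step 2. *Find the thresholds.* Let $\hat Q$ be the $(1-\alpha)$ quantile of $\max_l|\zeta_l|/\hat v_l$ for $\zeta\sim N(0,\hat\Sigma)$, with $0/0=0$. Set
$$\tau_l=n^{-1/2}\hat Q\hat v_l+(1+\eta)\rho/2.$$

Step 3. *Invert the tests.* Let $\hat H_l$ be the empirical distribution function of the pooled residuals $Y^o_{ij}-\tilde m(x_j)$, $1\le i\le n$, $x_j\in D_l$. For $x\in D_l$, define
$$\mathcal C(x)=\{\tilde m(x)+t:\ \hat H_l(t-)\le1/2+\tau_l,\ \hat H_l(t)\ge1/2-\tau_l\}.$$

When $\tau_l<1/2$, the endpoints are $\tilde m(x)$ plus two order statistics of the residuals. No density has to be estimated.

Let $S_{il}=1/2-\bar A_l1\{e_{ij}\le0\}$, $\Sigma=\mathrm{cov}(S_1)$ and $v_l^2=\Sigma_{ll}$.

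(A5) *The clean curves are identically distributed, and $\min_lv_l$ is bounded away from zero. For some $\gamma_0<1/2$,*
$$K^{-r}\sqrt{n\log n}\to0,\qquad \log M=O(\log n),\qquad K/M=o(\eta),\qquad n^{-\gamma_0}\le\eta\le1/\log n.$$

Under (A4), the condition on $v_l$ holds if $\min_x\Gamma(x,x)>0$; see (11) below.

**Theorem 4** *Assume (A1)–(A3), (A5) and (O2), with $\rho=\rho_n\le\rho_0<1/2$. Let $\mathrm{CP}_n$ be the infimum of $\mathbb P\{m(x)\in\mathcal C(x)\text{ for all }x\}$ over all contaminations of type (O2).*

(i) *One has $\liminf_n\mathrm{CP}_n\ge1-\alpha$.*

(ii) *If $\eta\rho\sqrt{n\log n}\to0$, then $\mathrm{CP}_n\to1-\alpha$.*

(iii) *If $\rho_0<1/3$, the maximal width of $\mathcal C$ is $O_P\{\rho+(\log n/n)^{1/2}\}$. If also (A4) holds and $M\log M=O(N)$, it is $O_P(\rho+n^{-1/2})$.*

(iv) *If (A4) holds, $M\log M=o(N)$ and $\sqrt n\rho\to0$, the endpoints of $\mathcal C(x)$ are, uniformly in $x$,*
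$$\tilde m(x)\pm n^{-1/2}\Gamma(x,x)^{1/2}Q^\Gamma+o_P(n^{-1/2}),$$
*where $Q^\Gamma$ is the $(1-\alpha)$ quantile of $\sup_x|\mathcal Z(x)|/\Gamma(x,x)^{1/2}$.*

The conditions on $K$, $M$ and $\eta$ can be met whenever $N\ge n^{1/(2r)+b}$ for some $b>0$. Take $K\asymp n^{1/(2r)+b/2}$, $M=K\lceil\log^2n\rceil$ and $\eta=1/\log n$. Part (ii) then covers $\rho=O(n^{-1/2})$.

If $N\asymp n$ and $r>1$, we may instead take $K\asymp n^{1/2}$, $M\asymp n/\log^2n$ and $\eta=n^{-\gamma_0}$. For any given $b>0$, choosing $\gamma_0$ close to $1/2$ then gives exact worst-case coverage with $n^{1-b}$ outlier curves.

## 4 Discussion

The LAD spline estimator is uniformly rate optimal over $\mathcal P_1$ and $\mathcal P_2$ once the number of knots is chosen for functional data. Under the conditions of Theorem 3, its fluctuations are governed by $\Gamma$, the covariance of the smoothed signs rescaled by the error density. The band of Sect. 3.4 is calibrated by these signs and includes an explicit allowance for outliers.

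The results have three limitations. They concern a common equispaced design. The choice of $K$ uses the smoothness $r$. The band needs an upper bound on the proportion of outliers; Luo and Gao (2024) study the cost of not knowing this proportion for a scalar location. The finite-sample behavior of the band remains to be examined numerically.

## Appendix

### A.1 Preliminaries

Let $N_J$ be the number of grid points in $I_J$. Then $N_J\ge p$ and $N/(2K)\le N_J\le2N/K$. Write $\|\cdot\|_J$ for the supremum norm on $I_J$. Every polynomial $P$ of degree less than $p$ satisfies
$$\|P\|_J\le CA_J|P|.\tag{4}$$
To see this, put $b=\lfloor N_J/p\rfloor\ge N_J/(2p)$, and split the first $pb$ grid points of $I_J$ into $b$ interlaced progressions of $p$ points. Their spacing is $b/N\ge1/(4pK)$. Apply Lagrange interpolation to each progression and average.

We use three standard facts (de Boor 2001).

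1. The B-splines $B_J,\dots,B_{J+p-1}$ that are nonzero on $I_J$ are nonnegative, sum to one and are linearly independent there. After rescaling, only finitely many configurations occur. So if $d=\sum_k\theta_kB_k$, then $|\theta_k|\le C\|d\|_J$ for $J\le k<J+p$.
2. Under (A1), some $s^*\in\mathcal H$ has $\|s^*-m\|_\infty\le CK^{-r}$.
3. The uniform distance from a bounded function to $\mathcal H$ is at most $C$ times its modulus of continuity at $1/K$.

Put $[t]=\max\{-1,\min(t,1)\}$, and define
$$\|u\|_*=\max_J\sup\{|A_J(uP)|:\deg P<p,\ \|P\|_J\le1\}\le\max_JA_J|u|.$$

The first lemma is a nonlinear version of the uniform stability of spline projections (Douglas et al. 1975; Huang 2003). Its weighted test functions follow a classical idea from finite element analysis (Nitsche and Schatz 1974).

**Lemma 1** *Let $d\in\mathcal H$ and $g,u\in\mathbb R^N$ satisfy $\sum_j(g_j-u_j)v(x_j)=0$ for all $v\in\mathcal H$. Put $d_J=\|d\|_J$ and fix $c_1,C_1>0$. The following hold with constants depending only on $p,c_1,C_1$.*

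(a) *If $g_j=\kappa_j[d(x_j)]$ with $\kappa_j\in[c_1,C_1]$, and $\|u\|_*\le c$, then $\|d\|_\infty\le C\|u\|_*$.*

(b) *If $u=0$, $|g_j|\le1$ and $A_J(gd)\ge c_1d_J-C_1$ for all $J$, then $\|d\|_\infty\le C$.*

*Proof* Fix $J_0$ and $\mu\in(0,1]$, and let $w_k=e^{-\mu|k-J_0|}$. For $d=\sum_k\theta_kB_k$, take $v=\sum_kw_k\theta_kB_k$. Fact 1 gives
$$\|v-w_Jd\|_J\le C\mu w_Jd_J,\qquad \|v\|_J\le Cw_Jd_J.$$
Testing the equation against $v$ yields
$$\sum_JN_Jw_J\{A_J(gd)-C\mu d_JA_J|g|-C\|u\|_*d_J\}\le0.\tag{5}$$
Note also that $\sum_JN_Jw_J\le CN_{J_0}/\mu$.

(a) Let $\chi(t)=t\min(t,1)$ for $t\ge0$. Since $\chi(t)\ge(t/d_J)^2\chi(d_J)$ for $0<t\le d_J$, (4) gives $A_J(gd)\ge c\chi(d_J)$. Also $d_JA_J|g|\le C_1\chi(d_J)$. For a small fixed $\mu$, (5) becomes
$$\sum_JN_Jw_J\{\chi(d_J)-bd_J\}\le0,\qquad b=C\|u\|_*.$$
If $b\le1/2$, then $bt\le\chi(t)/2+2b^2$ for all $t\ge0$, as one sees by separating $t\ge2b$ from $t<2b$. Hence
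$$N_{J_0}\chi(d_{J_0})\le4b^2\sum_JN_Jw_J\le Cb^2N_{J_0},$$
which gives $d_{J_0}\le Cb$.

(b) For a small fixed $\mu$, (5) gives $\sum_JN_Jw_J(c_1d_J/2-C_1)\le0$. Thus $d_{J_0}\le C$. ∎

By (4), the linear map $\Pi$ is well defined. Apply Lemma 1(a), with $\kappa_j=f_j$, to a multiple of $u$ so small that its image has supremum norm at most one. This gives
$$\|\Pi u\|_\infty\le C\|u\|_*\qquad\text{for all }u\in\mathbb R^N.\tag{6}$$

Let $\hat F_j$ be the empirical distribution function of $e_{1j},\dots,e_{nj}$, and identify distribution functions with measures. For an interval $\mathcal I\subset\mathbb R$, let $\Omega_j(\mathcal I)$ be the supremum of $|\hat F_j(\mathcal I')-F_j(\mathcal I')|$ over intervals $\mathcal I'\subset\mathcal I$.

**Lemma 2** *Suppose the curves are independent and $F_j(\mathcal I)\le b$ for all $j$, where $b>0$. Let $A$ be the average over any fixed set of grid points. For $\ell>0$, with probability at least $1-4e^{-\ell}$,*
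$$A\Omega(\mathcal I)\le17(b\ell/n)^{1/2}+3\ell/n.$$

*Proof* Fix $j$, let $\nu=n\hat F_j(\mathcal I)$, and let $(X_k)$ be an independent simple random walk. After symmetrizing and ordering the observations in $\mathcal I$, the signed sum over a subinterval is a difference of two values of this walk. For $0<\lambda\le1/3$, Lévy's inequality therefore gives
$$\mathbb Ee^{\lambda n\Omega_j(\mathcal I)}\le\mathbb Ee^{4\lambda\max_{k\le\nu}|X_k|}\le4\mathbb Ee^{8\lambda^2\nu}\le4\exp\{nb(e^{8\lambda^2}-1)\}\le4e^{16nb\lambda^2}.$$
By Jensen's inequality the same bound holds for $A\Omega(\mathcal I)$, whatever the dependence across $j$. Apply Markov's inequality with $\lambda=\min\{1/3,(\ell/(nb))^{1/2}\}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Put $d=\tilde m-s^*$ and $t_j=\tilde m(x_j)-m(x_j)$, so that $|t_j-d(x_j)|\le CK^{-r}$. The subgradient condition for the LAD problem provides $\psi_j\in[-1/2,1/2]$ with
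$$\sum_j\psi_jv(x_j)=0\quad(v\in\mathcal H),\qquad \hat F_j(t_j-)-\rho_j\le\psi_j+\tfrac12\le\hat F_j(t_j)+\rho_j.\tag{7}$$
We may assume $\ell\le n$. By Lemma 2, outside an event of probability $\delta/2$,
$$\max_JA_J\Omega(\mathbb R)\le20(\ell/n)^{1/2}.$$

*Proof of (2).* By (A2) and monotonicity, $F_j(t_j)-1/2=\kappa_j[t_j]$ for some $\kappa_j\in[c,C]$. Set $g_j=\kappa_j[d(x_j)]$ and $u_j=g_j-\psi_j$. By (7),
$$|u_j|\le CK^{-r}+\Omega_j(\mathbb R)+\rho_j.$$
Hence $\|u\|_*\le Ca$. For $a\le c$, Lemma 1(a) gives $\|\tilde m-m\|_\infty\le C_2a$ for a constant $C_2$.

*Proof of (3).* The deterministic interval $\mathcal I=[-C_2a,C_2a]$ has $F_j(\mathcal I)\le Ca$. By Lemma 2, outside a second event of probability $\delta/2$, we have $\max_JA_J\Omega(\mathcal I)\le Ca^{3/2}$. Since $t_j\in\mathcal I$, (7) and (A2) give
$$\psi_j=f_jd(x_j)-U_j-u'_j,\qquad |u'_j|\le C(K^{-r}+a^2)+\Omega_j(\mathcal I)+\rho_j.$$
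Thus $d=\Pi(U+u')$, and (6) yields $\|d-\Pi U\|_\infty\le C(K^{-r}+\rho+a^{3/2})$. This implies (3).

*Proof of (ii).* Let $c_3$ be the threshold for $a$ in part (i), and require $\ell/n\le c_3^2/4$. If $a>c_3$, then $K^{-r}+\rho\ge c_3/2$. Since $\|\Pi U\|_\infty\le C$ by (6), it suffices to show $\|d\|_\infty\le C$.

Put $c_4=(1/2-\rho_0)/2$, choose $t'>0$ with $h(t')\le c_4$, and let $t''=t'+\|s^*-m\|_\infty$. If $|d(x_j)|\ge t''$, then $t_j$ has the sign of $d(x_j)$ and $|t_j|\ge t'$. In that case (7) gives $\psi_j\,\mathrm{sign}(t_j)\ge c_4-\Omega_j(\mathbb R)$. Using $|\psi_j|\le1/2$ in the other case, we obtain for all $j$
$$\psi_jd(x_j)\ge\{c_4-\Omega_j(\mathbb R)\}|d(x_j)|-t''.$$
By (4), $A_J(\psi d)\ge\{c-20(\ell/n)^{1/2}\}d_J-t''$. For $\ell/n$ small enough, Lemma 1(b) applies with $g=\psi$. ∎

For Corollary 1, (6) shows that $(\Pi U)(x)$ is an average of $n$ independent variables bounded by $C$. Its mean is zero, so $\mathbb E(\Pi U)^2(x)\le C/n$. Combine this with (3), noting that $(\ell/n)^{3/2}=O(n^{-1})$ for fixed $\delta$. ∎

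### A.3 Proofs of Theorem 3 and Corollary 2

For $|x'-x|\le t\le1/2$, the variable $\Psi\{Z(x')\}$ lies between the two variables $\Psi\{Z(x)\pm\Lambda t^\beta\}$. The length of this bracket is at most one, and its second moment is at most
$$\mathbb P(\Lambda>t^{-\beta/2})+F_x(t^{\beta/2})-F_x(-t^{\beta/2})\le C\log^{-\gamma}(1/t).$$
So the centered class $\{\Psi(Z(x)):x\in[0,1]\}$ has $L^2$ bracketing entropy $O(u^{-2/\gamma})$ at scale $u$. Its bracketing integral is finite because $\gamma>1$.

By Theorem 19.5 and Corollary 19.35 of van der Vaart (1998), a bounded class with finite bracketing integral is Donsker, and the expected supremum of its empirical process is at most a multiple of that integral. Thus
$$\mathbb E\|W_n\|_\infty\le Cn^{-1/2}.\tag{8}$$
The bracket bound also shows that $x\mapsto\Psi\{Z(x)\}$ is uniformly continuous in $L^2$. Therefore $\sqrt nW_n$ is asymptotically equicontinuous on $[0,1]$ and has a continuous Gaussian limit.

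The function $f$ is continuous. Indeed, it is the uniform limit, as $t\downarrow0$, of the continuous functions $x\mapsto\{F_x(t)-1/2\}/t$.

Write $U_j=W_n(x_j)+V_j$. Given the $Z_i$, each $A_J\{V(Kx-J+1)^k\}$, $0\le k<p$, is an average of $nN_J$ independent centered variables bounded by one. Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
$$\|V\|_*\le C\{K\log(8K/\delta)/(nN)\}^{1/2}.\tag{9}$$
Under the conditions of Theorem 3, (6) now gives $\|\Pi V\|_\infty=o_P(n^{-1/2})$.

By equicontinuity and Fact 3, some $s_n\in\mathcal H$ has $\|s_n-W_n/f\|_\infty=o_P(n^{-1/2})$. Since $\Pi(fs_n)=s_n$, (6) gives $\|\Pi W_n-W_n/f\|_\infty=o_P(n^{-1/2})$. Theorem 3 follows from (3). ∎

In Corollary 2, $f(x)=\{2\pi\varsigma^2(x)\}^{-1/2}$. With an independent copy $\varepsilon'$ of $\varepsilon$, Sheppard's formula gives
$$\mathbb E[\Psi\{Z(x)\}\Psi\{Z(x')\}]=\tfrac14\mathbb E[\mathrm{sign}\{Z(x)+\sigma\varepsilon\}\,\mathrm{sign}\{Z(x')+\sigma\varepsilon'\}]=\frac1{2\pi}\arcsin\frac{G(x,x')}{\varsigma(x)\varsigma(x')}.$$
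This proves the formula for $\Gamma$.

The power series of $\arcsin t-t$ has nonnegative coefficients. By the Schur product theorem, $\Gamma-G$ is a covariance function, and its diagonal is positive. On the rationals, $\mathcal Z$ therefore has the law of $Z+Z'$, where $Z'$ is an independent centered Gaussian process with $\mathrm{var}\,Z'(0)>0$.

Anderson's (1955) inequality states that a shift cannot increase the centered Gaussian measure of a symmetric convex set. Given $Z'$, the probability that $|Z(x)+Z'(x)|\le Q^GG(x,x)^{1/2}$ for all rational $x$ is thus at most $1-\alpha$. It is strictly smaller when $|Z'(0)|$ is large, which has positive probability. The portmanteau theorem completes the proof. ∎

### A.4 Proof of Theorem 2

*Upper bounds.* For $K\le K_1$ and fixed $\delta$, we have $\ell=O(\log n)$, so Theorem 1(ii) applies for large $n$. For $k=1$, use (2) and $K_1^{-r}\le C(N^{-r}+n^{-1/2})$.

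For $k=2$, combine (3), (6), (8) and (9), with failure probability $\delta/3$ in each random bound. This gives
$$\|\tilde m-m\|_\infty\le C_\delta\big[K_2^{-r}+\rho+n^{-1/2}+\{K_*\log(nN)/(nN)\}^{1/2}\big]\le C'_\delta R_2.$$

*Lower bounds.* It suffices to treat each term of $R_k$ separately. The constructions are standard. For the uncontaminated terms see Cai and Yuan (2011) and Berger et al. (2023), and for the contamination term see Chen et al. (2018).

We use two testing bounds (Tsybakov 2009, Theorems 2.2 and 2.5). Suppose the candidate functions are at mutual uniform distance at least $\theta$. Then every estimator errs by at least $\theta/2$, with probability at least $1/4$ under some candidate, in either of these cases:

- There are two candidates, whose laws are within $1/2$ in total variation.
- There are $K'+1\ge3$ candidates, whose laws have Kullback–Leibler divergence at most $(\log K')/16$ from the first.

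Let $\phi\ge0$ be smooth, supported in $(0,1)$, with maximum one. Put $\phi_k(x)=\phi(K'x-k+1)$ for $1\le k\le K'$. Then $\theta\phi_k$ satisfies (A1) if $0\le\theta\le cK'^{-r}$. In (a)–(d) below we take $e_{ij}=\xi_i+\varepsilon_{ij}$ with independent standard normal variables, so the models lie in $\mathcal P_2\subset\mathcal P_1$.

(a) For $K'=N$, the functions $0$ and $cN^{-r}\phi_1$ give the same law. This yields the term $N^{-r}$.

(b) For the constant functions $0$ and $\theta$, the laws of the sample are within $\sqrt n\,\theta$ in total variation. Take $\theta=n^{-1/2}/2$.

(c) Let $\rho>0$, and let $P_0,P_1$ be the laws of one curve for the constants $0$ and $\theta=\rho/4$. Their total variation distance $b$ is at most $\theta$. The probability measure $(P_0\vee P_1)/(1+b)$ arises from either law by replacing the curve, with probability $b/(1+b)$, by a draw from a suitable distribution. Do this independently for all curves, but cancel all replacements if there are more than $\rho n$. By Markov's inequality, cancellation has probability at most $1/4$. Both resulting models satisfy (O2), and their laws are within $1/2$ in total variation.

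(d) If $K_*>N$, the second term of $R_2$ is at most $CN^{-r}$. Otherwise take $K'=K_*$ and the candidates $0,\theta\phi_1,\dots,\theta\phi_{K'}$, with $\theta=cK_*^{-r}$. The covariance matrix of a curve dominates the identity. For small $c$, the divergences are thus at most
$$nN\theta^2/K_*\le c^2\log(nN)\le(\log K_*)/16.$$

(e) For $\mathcal P_1$, take $K'=\lceil n^{1/(4r)}\rceil$ and $e_{ij}=\sum_k\xi_{ik}\phi_k(x_j)+\varepsilon_{ij}$, again with independent standard normal variables. Let $\theta=c(\log n/n)^{1/2}$, which is admissible for small $c$. The candidate $\theta\phi_k$ amounts to shifting each $\xi_{ik}$ by $\theta$. Its divergence from the candidate $0$ is therefore at most $n\theta^2/2\le(\log K')/16$. ∎

### A.5 Proof of Theorem 4

Take $\delta=1/n$ in Theorem 1(ii). By (A5), $a\asymp\rho+(\log n/n)^{1/2}$. Below we apply Lemma 2 to all blocks $D_l$ and to finitely many deterministic intervals, with $\ell$ a large multiple of $\log n$. The resulting bounds, and (2), hold on an event that depends only on the clean errors and has probability tending to one. We work on this event.

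**Step 1: reduction to signs.** Let $\Delta=\tilde m-m$. Each $D_l$ lies in one $I_J$. Markov's inequality for the derivative of the polynomial $\tilde m-s^*$ gives, for $x,x'\in D_l$,
$$|\Delta(x)-\Delta(x')|\le\omega:=C(K^{-r}+aK/M+n^{-1}\log n).$$
By (A5), $\omega=o(\eta\rho)+o\{(n\log n)^{-1/2}\}$.

For $x\in D_l$, the value $m(x)+z$ corresponds in the definition of $\mathcal C(x)$ to $t=z-\Delta(x)$. A residual at $x_j\in D_l$ is at most this $t$ exactly when
$$Y^o_{ij}-m(x_j)\le z+\Delta(x_j)-\Delta(x).$$
Let $H(x,z)$ stand for either $\hat H_l(t)$ or $\hat H_l(t-)$, and put $T_l=n^{-1/2}\sum_{i\notin I_O}S_{il}$. Lemma 2 and (A2) give $\bar A_l\hat F_j([-\omega,\omega])\le C\omega$. Hence, uniformly in $x$,
$$H(x,0)-\frac12=-\frac{T_l}{\sqrt n}+\frac1n\sum_{i\in I_O}\vartheta_i(x)+O(\omega).\tag{10}$$
Here $\vartheta_i(x)\in[-1/2,1/2]$ is the block average of the indicators for curve $i$, minus $1/2$. The band therefore covers $m$ if
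$$|T_l|\le\hat Q\hat v_l+\sqrt n(\eta\rho/2-C\omega)\qquad\text{for all }l.$$

Conditionally on $I_O$, Hoeffding's inequality gives $\max_l|T_l|=O_P(\sqrt{\log n})$. Along the $n$ with $\rho>\log^{-3}n$, we have $\sqrt n\,\eta\rho/\sqrt{\log n}\to\infty$, so the coverage tends to one. In Steps 2 and 3 we may thus assume $\rho\le\log^{-3}n$. This holds automatically for large $n$ in parts (ii) and (iv).

**Step 2: calibration.** Let $\Phi_n$ be the distribution function of $\max_l|\zeta_l|/v_l$ for $\zeta\sim N(0,\Sigma)$. We use three published bounds.

(G1) Consider the normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^M$, with bounded coordinates and variances bounded away from zero. On rectangles, its law differs from that of the Gaussian vector with the same covariance by at most $C\{\log^7(Mn)/n\}^{1/6}$ (Chernozhukov et al. 2017, Proposition 2.1).

(G2) Let two centered Gaussian vectors in $\mathbb R^M$ have unit variances and covariances differing by at most $t$. The distribution functions of their maximal absolute coordinates differ by at most $Ct^{1/3}\{1\vee\log(2M/t)\}^{2/3}$ (Chernozhukov et al. 2015, Theorem 2).

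(G3) For $t>0$, $\sup_z\{\Phi_n(z+t)-\Phi_n(z)\}\le Ct\sqrt{\log(2M)}$ (Chernozhukov et al. 2017, Lemma A.1).

By (2) and Lemma 2,
$$\frac1n\sum_i|\hat S_{il}-S_{il}|\le\rho+\bar A_l\hat F_j([-Ca,Ca])\le C'a.$$
Hoeffding's inequality for the entries of $n^{-1}\sum_iS_iS_i^{\mathrm T}$ then gives, after removing an event of vanishing probability,
$$\max_{l,l'}|\hat\Sigma_{ll'}-\Sigma_{ll'}|\le Ca=O(\log^{-3}n).$$
A bound of the same order holds for the correlations and for $|\hat v_l/v_l-1|$. By (G2), there are deterministic $Q_n^\pm=O(\sqrt{\log n})$ such that
$$Q_n^-\le\hat Q\le Q_n^+,\qquad \Phi_n(Q_n^\pm)\to1-\alpha.$$

Apply (G1) to the curves outside $I_O$, conditionally on $I_O$. Replacing $\hat v_l$ by $v_l$, and the normalization $\sqrt n$ by $\sqrt{n-|I_O|}$, changes the thresholds by $O(a\sqrt{\log n})=o(1/\sqrt{\log n})$. By (G3), every deterministic real sequence $b_n=o(1/\sqrt{\log n})$ therefore satisfies
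$$\mathbb P(|T_l|\le\hat Q\hat v_l+b_n\text{ for all }l)\to1-\alpha,$$
uniformly over (O2). Together with Step 1, this proves (i).

**Step 3: a least favorable contamination.** Fix $I_O$ of size $\lfloor\rho n\rfloor$. For $i\in I_O$ and $x_j\in D_l$, set $Y^o_{ij}=m(x_j)+1$ if $T_l\ge0$, and $Y^o_{ij}=m(x_j)-1$ otherwise. Once $\omega<1$, the $\vartheta_i(x)$ in (10) equal $-1/2$ and $1/2$, respectively. Coverage then requires
$$|T_l|\le\hat Q\hat v_l+\sqrt n(\eta\rho/2+C\omega+n^{-1})\qquad\text{for all }l.$$
Under the condition of (ii), the last term is $o(1/\sqrt{\log n})$. Step 2 now proves (ii).

**Step 4: the width.** Let $\rho\le\rho_0<1/3$. We always have $\hat Q\le\{2\log(2M/\alpha)\}^{1/2}$ and $\hat v_l\le1/2$. If $z>\omega$ and $m(x)+z\in\mathcal C(x)$, Step 1 and Lemma 2 give
$$\bar A_lF_j(z-\omega)-1/2\le(3+\eta)\rho/2+C(\log n/n)^{1/2}.$$
For large $n$ the right side is at most $1/2-c$, so (A3) gives $z\le C$. Since $F_j(t)-1/2\ge c\min(t,1)$ for $t\ge0$, it follows that $z\le Ca$. Negative $z$ are treated in the same way. This proves the first bound in (iii).

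For $|z|\le Ca$, Lemma 2 and (A2) give, uniformly,
$$H(x,z)-1/2=z\bar A_lf-\bar A_lU+O(\rho+\omega+a^{3/2}).$$
At the two endpoints of the band, the levels $1/2\pm\tau_l$ lie between $\hat H_l(t-)$ and $\hat H_l(t)$. The endpoints are therefore
$$m(x)+\frac{\bar A_lU\pm n^{-1/2}\hat Q\hat v_l}{\bar A_lf}+O(\rho)+o(n^{-1/2}).$$

Now assume (A4). Then $\bar A_lU=\bar A_lW_n+\bar A_lV$, and the argument for (9) gives
$$\max_l|\bar A_lV|=O_P[\{M\log M/(nN)\}^{1/2}].$$
If $M\log M=O(N)$, then $\max_l\sqrt n|\bar A_lU|/v_l$ is tight by (8). By (G1), its distribution function is uniformly within $o(1)$ of $\Phi_n$. Thus $Q_n^+=O(1)$, which proves the second bound in (iii) when $\rho\le\log^{-3}n$. For larger $\rho$, the first bound suffices.

Finally, condition on $Z$ and use the $L^2$ continuity from Sect. A.3. Uniformly in $l$ and $x\in D_l$,
$$0\le v_l^2-\mathbb E\{\bar A_l\Psi(Z)\}^2\le M/N,\qquad \mathbb E\{\bar A_l\Psi(Z)\}^2=f(x)^2\Gamma(x,x)+o(1).\tag{11}$$
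Under the conditions of (iv), it follows that $\min_x\Gamma(x,x)>0$. Equicontinuity also gives $\bar A_lU=W_n(x)+o_P(n^{-1/2})$ uniformly. Hence $\Phi_n$ converges weakly to the law of $\sup_x|\mathcal Z(x)|/\Gamma(x,x)^{1/2}$.

This law has support $[0,\infty)$, because the support of $\mathcal Z$ in $C[0,1]$ is a nonzero linear space. Therefore $Q_n^\pm\to Q^\Gamma$. Substituting in the formula for the endpoints, and using $W_n/f=\tilde m-m+o_P(n^{-1/2})$ from Theorem 3, proves (iv). ∎

## References

Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc Am Math Soc 6:170–176

Berger M, Hermann P, Holzmann H (2023) From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550

Cai TT, Yuan M (2011) Optimal estimation of the mean function based on discretely sampled functional data: phase transition. Ann Stat 39:2330–2355

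Cao G, Yang L, Todem D (2012) Simultaneous inference for the mean function based on dense functional data. J Nonparametric Stat 24:359–377

Cattaneo MD, Feng Y, Shigida B (2024) Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715

Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Stat 46:1932–1960

Chernozhukov V, Chetverikov D, Kato K (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab Theory Relat Fields 162:47–70

Chernozhukov V, Chetverikov D, Kato K (2017) Central limit theorems and bootstrap in high dimensions. Ann Probab 45:2309–2352

de Boor C (2001) A practical guide to splines. Springer, New York

Douglas J, Dupont T, Wahlbin L (1975) The stability in $L^q$ of the $L^2$-projection into finite element function spaces. Numer Math 23:193–197

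Huang JZ (2003) Local asymptotics for polynomial spline regression. Ann Stat 31:1600–1635

Kalogridis I, Van Aelst S (2023) Robust optimal estimation of location from discretely sampled functional data. Scand J Stat 50:411–451

Kalogridis I, Nagy S, Cavazzutti M (2026) Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467

Lima IR, Cao G, Billor N (2018) Robust simultaneous inference for the mean function of functional data. TEST. https://doi.org/10.1007/s11749-018-0598-y

Lima IR, Cao G, Billor N (2019) M-based simultaneous inference for the mean function of functional data. Ann Inst Stat Math 71:577–598

Liu Y, Li M, Morris JS (2020) On function-on-scalar quantile regression. arXiv:2002.03355

Long Y, Cao G, Kepplinger D, Wang L (in press) Robust mean signal estimation and inference for imaging data. Stat Sin. https://doi.org/10.5705/ss.202024.0402

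Luo Y, Gao C (2024) Adaptive robust confidence intervals. arXiv:2410.22647

Mostafaiy B, Dawood MA (2026) Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307

Nitsche JA, Schatz AH (1974) Interior estimates for Ritz–Galerkin methods. Math Comput 28:937–958

Shao L, Yao F (2023) Robust functional data analysis for discretely observed data. arXiv:2305.16236

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press, Cambridge

Yohai VJ, Zamar RH (2004) Robust nonparametric inference for the median. Ann Stat 32:1841–1857
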